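# A Short Proof of Linear Time Moment Computation in Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Online Bayesian learning in a sum-product network (SPN) needs the moments of every edge weight after one observation. Zhao and Gordon's theorem says that these can all be found in linear time and space on any directed acyclic graph. We give a short, self-contained proof in two steps: 1) by Bayes' rule, the change in a moment is a normalized covariance with the root; 2) by independence, this covariance obeys a linear recurrence whose coefficients are the same for every moment of every edge. The proof uses no induced trees, no multilinearity and no derivatives. It also corrects the published moment formula, which omits the effect of sibling edges. As an application we give exact expressions for the moments used in online moment matching.

## 1 Introduction

Sum-product networks [10] are probabilistic models in which one pass over a circuit evaluates the likelihood. To learn their weights online, Bayesian moment matching (BMM) and assumed density filtering (ADF) keep a product of Dirichlet distributions and refit it to the posterior moments after each observation. Rashwan, Zhao and Poupart [11] computed these moments recursively, in linear time on trees.

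Zhao and Gordon [14, Theorem 2] extended the linear bound to directed acyclic graphs (DAGs), and theirs is the only argument for this theorem that we know. They expand the likelihood over induced trees, integrate each tree against the prior, and recognize the result as a network evaluation. They then use multilinearity to select the trees through a given edge by differentiation, and appeal to back-propagation to obtain all the derivatives together. One of their integrations overlooks the dependence between weights at the same sum node, so the resulting formula is not the posterior moment in general.

In this paper we replace that chain of arguments by one lemma, whose proof uses only that expectations of independent factors multiply. The point is to *center* the function whose moment is wanted. Every part of the network that does not contain its weight then contributes zero, and each product node acts linearly on what remains. The whole proof is in Sections 3.1–3.3, and it yields the true moments from the same inputs that [14] uses. Section 3.4 shows that the lemma also evaluates the expression printed in [14], so the theorem is proved both as intended and as literally stated.

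Several ingredients are known. The two passes of the algorithm are those of [14], which follow Darwiche [4], and the path sums in the second pass are classical in the analysis of computational graphs [1]. Means and covariances have been propagated through circuits to quantify uncertainty in the output [2, 7, 13]. In particular, the recurrence for means below appears in [13] for dropout weights. Those works track covariances between pairs of nodes, whereas we need only the covariance of a node with a function of one weight vector. For Bayesian networks, the posterior of one parameter vector after an incomplete observation is due to Spiegelhalter and Lauritzen [12]; see also [5, Section 6]. The property of the Dirichlet distribution that we use is neutrality [3]. Everything we need from these sources is proved below.

## 2 Preliminaries

We write $|\mathcal S|$ for the number of nodes and edges of an SPN $\mathcal S$, and $\mathrm{Ch}(v)$ and $\mathrm{Pa}(v)$ for the children and parents of $v$. A node *reaches* itself and its descendants.

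### 2.1 Sum-Product Networks

An SPN is a rooted DAG of sum nodes, product nodes and leaves. Each leaf carries a univariate distribution. Fix an observation $\mathbf x$. The value $V_v$ of a leaf is its probability or density at $\mathbf x$, and the other values are

$$
V_v=\sum_{c\in \mathrm{Ch}(v)}w_{v,c}V_c\quad\text{(sum node)},\qquad
V_v=\prod_{c\in \mathrm{Ch}(v)}V_c\quad\text{(product node)}. \tag{1}
$$

The *scope* of a node is the set of variables at the leaves it reaches. As in [14], the network is complete (the children of a sum have equal scopes) and decomposable (the children of a product have disjoint scopes). When each weight vector $w_k=(w_{k,j})_j$ is a probability vector, $V_{\rm root}$ is the likelihood $p(\mathbf x\mid\mathbf w)$.

The value $V_v$ depends only on the weight vectors of nodes that $v$ reaches. No child reaches its parent. No two children of a product reach a common node, since its nonempty scope would lie in both of theirs (see also [9]). Hence:

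> **(∗)** In every product in (1), including the terms $w_{v,c}V_c$, the factors depend on disjoint sets of weight vectors.

### 2.2 Priors and Moments

Under the prior, the vectors $w_k\sim\mathrm{Dir}(\alpha_k)$ are independent. The symbol $\mathbb E$ denotes prior expectation. Put

$$
A_k=\sum_j\alpha_{k,j},\qquad \mu_{k,j}=\mathbb E w_{k,j}=\frac{\alpha_{k,j}}{A_k},\qquad \bar V_v=\mathbb E V_v,\qquad Z=\bar V_{\rm root}.
$$

We assume $Z>0$, so that the posterior exists. The task is to compute $\mathbb E[f(w_{k,j})\mid\mathbf x]$ for every edge $(k,j)$ leaving a sum node. Here $f$ is any function integrable under the prior, and it may vary with the edge.

We use the cost model of [14]. Arithmetic operations and leaf evaluations take constant time, as do the two local moments

$$
M_{k,j}=\mathbb E f(w_{k,j}),\qquad M'_{k,j}=\mathbb E[w_{k,j}f(w_{k,j})]/\mu_{k,j}.
$$

The second is the moment of $f(w_{k,j})$ under the Dirichlet with $\alpha_{k,j}$ increased by one.

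## 3 Exact Moments in Linear Time

### 3.1 The Change in a Moment Is a Covariance

Let $g=f(w_{k,j})-M_{k,j}$, so that $\mathbb E g=0$. The posterior has density $V_{\rm root}/Z$ relative to the prior, so

$$
\mathbb E[f(w_{k,j})\mid \mathbf x]=M_{k,j}+\mathbb E[gV_{\rm root}]/Z. \tag{2}
$$

It remains to find the covariance $\mathbb E[gV_{\rm root}]$ for all edges at once.

### 3.2 One Recurrence for All Covariances

Label each edge $(v,c)$ by

$$
a_{v,c}=\mu_{v,c}\quad\text{(sum node }v),\qquad
a_{v,c}=\prod_{c'\in\mathrm{Ch}(v)\setminus\{c\}}\bar V_{c'}\quad\text{(product node }v).
$$

Let $D_k$ be the sum, over all paths from the root to $k$, of the product of the labels on the path. Grouping paths by their last edge gives

$$
D_{\rm root}=1,\qquad D_c=\sum_{v\in\mathrm{Pa}(c)}D_v\,a_{v,c}\quad(c\ne{\rm root}). \tag{3}
$$

**Lemma 1.** Let the weight vectors be any independent bounded random vectors with means $\mu_k$, not necessarily Dirichlet or normalized. If $g$ is an integrable function of one vector $w_k$ and $\mathbb E g=0$, then

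$$
\mathbb E[gV_{\rm root}]=D_k\sum_{l\in\mathrm{Ch}(k)}\bar V_l\;\mathbb E[g\,w_{k,l}]. \tag{4}
$$

*Proof.* Put $C_v=\mathbb E[gV_v]$. If $v$ does not reach $k$, then $V_v$ is independent of $g$, so $C_v=0$. We claim that

$$
C_v=\sum_{c\in\mathrm{Ch}(v)}a_{v,c}\,C_c\qquad\text{for every }v\ne k. \tag{5}
$$

Both sides vanish unless $v$ reaches $k$. If it does, we apply (∗).

- At a sum node, $w_{v,c}$ is independent of $gV_c$, which gives (5) term by term.
- At a product node, exactly one child $c$ reaches $k$. The variable $gV_c$ and the values of the other children are mutually independent, so $C_v=a_{v,c}C_c$. The other terms of (5) are zero.

Substitute (5) into itself from the root downward, stopping at $k$ and at the leaves. This gives $C_{\rm root}=D_kC_k$. Finally, $g\,w_{k,l}$ is independent of $V_l$, so $C_k=\sum_l\bar V_l\,\mathbb E[g\,w_{k,l}]$. ∎

**Remark.** The numbers $D_k$ are those that back-propagation computes at the prior mean. The proof does not need this interpretation. What matters is that the labels depend on neither $k$ nor $g$.

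### 3.3 Constant Time per Edge

For a Dirichlet prior, the sum in (4) collapses to a single term. A sum node with one child has weight $1$ and moment $f(1)$, so we need a formula only for nodes with at least two children.

**Theorem 1.** The posterior moments of all edge weights can be computed together in $O(|\mathcal S|)$ time and space. At a sum node $k$ with at least two children they are

$$
\mathbb E[f(w_{k,j})\mid\mathbf x]=M_{k,j}+\gamma_{k,j}\,\frac{\mu_{k,j}}{1-\mu_{k,j}}\,\bigl(M'_{k,j}-M_{k,j}\bigr),
\qquad
\gamma_{k,j}=\frac{D_k(\bar V_j-\bar V_k)}{Z}. \tag{6}
$$

*Proof.* Take expectations in (1). By (∗), the means $\bar V_v$ satisfy (1) with the weights $\mu$.

Write $t=w_{k,j}$, and $w_{k,l}=(1-t)y_l$ for $l\ne j$. In these coordinates the Dirichlet density is proportional to

$$
t^{\alpha_{k,j}-1}(1-t)^{A_k-\alpha_{k,j}-1}\prod_{l\ne j}y_l^{\alpha_{k,l}-1}.
$$

So $y$ is independent of $t$, and therefore $\mathbb E y_l=\mu_{k,l}/(1-\mu_{k,j})$. Since $g=f(t)-M_{k,j}$ is centered, $\mathbb E[g\,w_{k,l}]=-\mathbb E[gt]\,\mathbb E y_l$ for $l\ne j$. Thus

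$$
\sum_l\bar V_l\,\mathbb E[g\,w_{k,l}]
=\mathbb E[gt]\left(\bar V_j-\frac{\bar V_k-\mu_{k,j}\bar V_j}{1-\mu_{k,j}}\right)
=\mathbb E[gt]\,\frac{\bar V_j-\bar V_k}{1-\mu_{k,j}}.
$$

By definition, $\mathbb E[gt]=\mu_{k,j}(M'_{k,j}-M_{k,j})$. Now (2) and (4) give (6).

For the cost, one bottom-up pass gives every $\bar V_v$. At a product node, each label is a prefix product times a suffix product of the children's means. So all labels take linear time, even when some means are zero. One top-down pass of (3) gives every $D_k$, and then (6) takes constant time per edge. We store a constant number of values per node and edge. ∎

> **Algorithm 1: All posterior moments**
>
> *Input:* $\mathcal S$, $\boldsymbol\alpha$, $\mathbf x$, $f$.
>
> 1. Evaluate (1) bottom-up with weights $\mu_{k,j}=\alpha_{k,j}/A_k$ to obtain $\bar V$ and $Z$.
> 2. Form the labels $a$ and evaluate (3) top-down to obtain $D$.
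> 3. Return (6) for each weighted edge, or $f(1)$ if the edge has no sibling.

### 3.4 Relation to the Induced-Tree Formula

Theorem 1 is now proved. This subsection relates it to the literal statement in [14], which is phrased in terms of induced trees.

An *induced tree* $T$ is obtained by starting at the root and keeping one outgoing edge at each sum node met and all outgoing edges at each product node met. Let $m_T(\mathbf w)$ be the product of its weights and leaf values. Theorem 2 of [14] asserts a linear bound for Equation (8) of that paper, which equates the posterior moment with

$$
(1-\lambda_{k,j})M_{k,j}+\lambda_{k,j}M'_{k,j},
\qquad
\lambda_{k,j}=\frac1Z\sum_{T\ni(k,j)}m_T(\mu). \tag{7}
$$

The two quantities can differ. Take one sum node over the indicators of $X=1$ and $X=2$, with prior $\mathrm{Dir}(1,1)$, and observe $X=1$. The posterior is $\mathrm{Dir}(2,1)$, with means $2/3$ and $1/3$. Formula (6) gives these values, since $\gamma=(1,-1)$. Expression (7) has $\lambda=(1,0)$ and gives $2/3$ and $1/2$, which do not sum to one.

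The step that fails is Equation (7) of [14]. A tree that avoids $(k,j)$ may use a sibling edge $(k,l)$, and $w_{k,l}$ is not independent of $w_{k,j}$. The complexity bound nevertheless holds for the printed expression too.

**Corollary 1.** We have $\lambda_{k,j}=\mu_{k,j}D_k\bar V_j/Z$. Hence (7) can be evaluated for all edges in $O(|\mathcal S|)$ time and space.

*Proof.* A tree below a sum node is one edge followed by a tree below that child. A tree below a product node consists of one tree below each child, and these are disjoint. So multiplying out (1) gives $V_{\rm root}=\sum_T m_T(\mathbf w)$.

Fix all weights at $\mu$ except $w_{k,j}=(1+g)\mu_{k,j}$, where $g$ is a uniform random sign. The means of the weights are unchanged, hence so are $\bar V$ and $D$. Lemma 1 now reads $\sum_{T\ni(k,j)}m_T(\mu)=D_k\bar V_j\mu_{k,j}$. ∎

**Remark.** In this notation, (6) is (7) with $\lambda_{k,j}$ replaced by

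$$
\lambda_{k,j}-\frac{\mu_{k,j}}{1-\mu_{k,j}}\sum_{l\ne j}\lambda_{k,l},
$$

which displays the missing sibling term. Applying Lemma 1 to arbitrary centered functions of $w_k$ also gives its whole posterior law:

$$
\Bigl(1-\sum_l\lambda_{k,l}\Bigr)\mathrm{Dir}(\alpha_k)+\sum_l\lambda_{k,l}\,\mathrm{Dir}(\alpha_k+e_l),
$$

where $e_l$ is the $l$th unit vector. This is the SPN counterpart of the mixture in [12].

## 4 Applications to Online Moment Matching

BMM [11] fits a Dirichlet using the first two moments of the weights. ADF [6, 8, 14] matches the expected sufficient statistics, which here are the logarithms of the weights. Both kinds of moment follow from (6). Fix an edge and drop the subscripts, so that $\mu/(1-\mu)=\alpha/(A-\alpha)$.

For $f(t)=t^r$ with $r$ a positive integer, we have $M=\prod_{i=0}^{r-1}\frac{\alpha+i}{A+i}$ and $M'-M=M\frac{r(A-\alpha)}{\alpha(A+r)}$. Hence

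$$
\mathbb E[w^r\mid\mathbf x]=\Bigl(1+\frac{r\gamma}{A+r}\Bigr)\prod_{i=0}^{r-1}\frac{\alpha+i}{A+i}. \tag{8}
$$

For $f=\log$, we have $M=\psi(\alpha)-\psi(A)$ and $M'-M=1/\alpha-1/A$, where $\psi$ is the digamma function. Hence

$$
\mathbb E[\log w\mid\mathbf x]=\psi(\alpha)-\psi(A)+\frac{\gamma}{A}. \tag{9}
$$

So one number $\gamma_{k,j}$ per edge carries everything that either method needs from the observation. Since $\sum_j\mu_{k,j}\gamma_{k,j}=0$, the posterior means at each node sum to one. Formulas (8) and (9) should replace the moments used in Equations (15) and (14) of [14], respectively.

## 5 Conclusion

The linear time bound for posterior moments in SPNs follows from Bayes' rule and independence. After centering, every moment obeys the same linear recurrence, so one top-down pass serves all edges. The Dirichlet assumption enters only in a calculation at a single node. The resulting formula is exact on every complete and decomposable DAG.

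## References

[1] F. L. Bauer. Computational graphs and rounding error. *SIAM Journal on Numerical Analysis* 11, 1974.

[2] F. Cerutti, L. M. Kaplan, A. Kimmig and M. Şensoy. Handling epistemic and aleatory uncertainties in probabilistic circuits. arXiv:2102.10865, 2021.

[3] R. J. Connor and J. E. Mosimann. Concepts of independence for proportions with a generalization of the Dirichlet distribution. *Journal of the American Statistical Association* 64, 1969.

[4] A. Darwiche. A differential approach to inference in Bayesian networks. *Journal of the ACM* 50, 2003.

[5] D. Heckerman. A tutorial on learning with Bayesian networks. arXiv:2002.00269.

[6] T. P. Minka. Expectation propagation for approximate Bayesian inference. *UAI*, 2001.

[7] K. Nakamura, M. Nishino and N. Yasuda. Variance computation for weighted model counting with knowledge compilation approach. arXiv:2601.03523, 2026.

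[8] M. Opper. A Bayesian approach to on-line learning. In *On-Line Learning in Neural Networks*, Cambridge University Press, 1998.

[9] I. París, R. Sánchez-Cauce and F. J. Díez. Sum-product networks: A survey. arXiv:2004.01167, 2020.

[10] H. Poon and P. Domingos. Sum-product networks: A new deep architecture. *UAI*, 2011.

[11] A. Rashwan, H. Zhao and P. Poupart. Online and distributed Bayesian moment matching for parameter learning in sum-product networks. *AISTATS*, PMLR 51:1469–1477, 2016.

[12] D. J. Spiegelhalter and S. L. Lauritzen. Sequential updating of conditional probabilities on directed graphical structures. *Networks* 20(5):579–605, 1990.

[13] F. Ventola, S. Braun, Z. Yu, M. Mundt and K. Kersting. Probabilistic circuits that know what they don't know. *UAI*, 2023. arXiv:2302.06544.

[14] H. Zhao and G. Gordon. Linear time computation of moments in sum-product networks. *NIPS*, 2017. arXiv:1702.04767.
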